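\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbf R}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Rigidity of Varying Core Functions in the Auxiliary Problem Principle of Augmented Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VAPP-AL method of Zhao, Zhu and Jiang lets the core function of the Cohen--Zhu decomposition method change at every iteration. In practice a rule computes the new core from the latest iterates. We ask which rules give a convergent method, among smooth rules that act block by block and have finite memory. We prove a rigidity theorem: if the curvature that a rule assigns to a resting block depends on where the block is, then the method converges on all convex problems if and only if its Bregman distance never changes. Every other rule of this kind has an attracting cycle on a smooth strongly convex problem, and the ergodic averages tend to a feasible point that is not optimal. This holds however large the margin in the step size condition. In particular, a variable metric that is a function of the current block is safe only if it is constant. Even Hessian metrics fail. The hypothesis on the curvature cannot be dropped: for cores that are translated with the iterate, we prove that every bounded orbit converges, with an $o(1/t)$ rate for the squared residuals.
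\end{abstract}

\section{Introduction}
We study decomposition methods for the convex program
\begin{equation}\label{P}
\begin{array}{lll}
\mbox{(P):}&\min& G(u_1,\dots,u_N)+\sum_{i=1}^NJ_i(u_i)\\
&\mbox{s.t.}& Au=b,\qquad u_i\in U_i\subset\RR^d,\quad i=1,\dots,N,
\end{array}
\end{equation}
whose blocks are coupled by the smooth function $G$ and by the constraint. Write $J=\sum_iJ_i$, $U=\prod_iU_i$ and $D_K(u,v)=K(u)-K(v)-\langle\nabla K(v),u-v\rangle$. Zhao, Zhu and Jiang~\cite{ZZJ} proposed the following scheme.

\medskip
\noindent\rule{\textwidth}{1.2pt}\\
{\bf Varying Auxiliary Problem Principle (VAPP-AL)}\\[-1.5ex]
\rule{\textwidth}{0.4pt}\\
{\bf for} $k=0,1,\dots$, choose a core function $K^k$ and set
\begin{align}
u^{k+1}&=\arg\min_{u\in U}\ \langle\nabla G(u^k),u\rangle+J(u)+\langle p^k+\gamma(Au^k-b),Au\rangle+\tfrac1\epsilon D_{K^k}(u,u^k),\label{primal}\\
p^{k+1}&=p^k+\rho(Au^{k+1}-b).\label{dual}
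\end{align}
\rule{\textwidth}{1.2pt}
\medskip

With $K^k\equiv K$ this is the method of Cohen and Zhu~\cite{CZ}. A varying core is meant to follow the iterates, as the Newton type cores of~\cite{ZZJ} do. Theorem~2 of~\cite{ZZJ} asserts convergence for all $\beta$-strongly convex cores with $B$-Lipschitz gradients. Its proof uses weights with $0<\delta\le m^{k+1}\le(\beta/B)m^k$ for all $k$, and these exist only if $\beta=B$. This leaves the following question: \emph{which rules for computing the core from the iterates make VAPP-AL converge?} Four lines of work bear on it.

\begin{itemize}
\item {\bf Metrics with controlled variation}\\
Convergence theorems for variable metric splitting and ADMM assume that the metrics are monotone up to summable errors~\cite{BBC,CV}. Assumptions of this kind persist in recent work on Newton type metrics~\cite{FDSU} and learned metrics~\cite{SO}. They are sufficient conditions on the whole sequence of metrics, and for a feedback rule that sequence is not known in advance. They can be avoided by adding a projection step~\cite{BC}. They are also unnecessary when there is no multiplier, because cores that depend on the iterate then give a descent method~\cite{MO}.

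\item {\bf Hessian metrics}\\
Alvarez, Bolte and Brahic~\cite{ABB} showed that the usual Lyapunov argument for a Riemannian gradient flow is available exactly when the metric is a Hessian. Barakat et al.~\cite{Bar} showed that a Hessian compatibility condition cannot be dropped from a regret guarantee in online learning. These results suggest that Hessian metrics should be safe for VAPP-AL. We show that they are not.

\item {\bf Anisotropic proximal methods}\\
Laude and Patrinos~\cite{LP} studied the proximal point method with a regularizer $\phi(u-u^k)$. They proved convergence along subsequences by a Fej\'er argument in the dual space. In the language of VAPP-AL, this is a core that is translated with the iterate.

\item {\bf Construction of cycles}\\
Goujaud, Taylor and Dieuleveut~\cite{GTD} built cycles of the heavy ball method from cyclic symmetry and the squared distance to a polygon. Kharitenko and Scherer~\cite{KS} built destabilizing nonlinearities for Lur'e systems by lifting to a higher dimension. In both works the dynamics are linear apart from the gradient, so different frequencies can be treated separately.
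\end{itemize}

Our main result answers the question for all smooth blockwise rules with finite memory whose curvature at rest depends on position. Among them, the only safe method is the original one of Cohen and Zhu. Thus we construct an attracting cycle for every other rule in the class, and we know of no earlier necessity theorem of this kind. It follows that Theorem~2 of~\cite{ZZJ} is false as stated. The last step of our construction uses the lifting and polytope ideas of~\cite{GTD,KS}. The new part uses the nonlinearity of the rule to move energy between frequencies in a closed loop with gain larger than one.

Section~2 defines core rules and lists examples. Section~3 proves the rigidity theorem. Section~4 treats fixed cores, and Hessian metrics on small sets. Section~5 proves convergence and a rate for translated cores, and Section~6 concludes.

\section{VAPP-AL with Core Rules}
\subsection{Preliminaries}
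Norms are Euclidean for vectors and spectral for matrices. Let $\tilde J$ equal $J$ on $U$ and $+\infty$ elsewhere.

\begin{assumption}\label{A1}
The sets $U_i$ are closed and convex. The functions $J_i$ are convex and lower semicontinuous, and $\tilde J$ is proper. The function $G$ is convex with $B_G$-Lipschitz gradient on $\RR^{Nd}$. The Lagrangian $(G+\tilde J)(u)+\langle p,Au-b\rangle$ has a saddle point.
\end{assumption}

We use the parameter range of~\cite{ZZJ}, in which $\beta$ is the strong convexity constant of the cores:
\begin{equation}\label{par}
\epsilon>0,\qquad \epsilon\,(B_G+\gamma\|A\|^2)<\beta,\qquad 0<\rho<2\gamma .
\end{equation}

\subsection{Core rules}
Fix a block size $d\ge1$ and a memory length $q\ge0$. A \emph{core rule} assigns a function $\K_X:\RR^d\to\RR$ to each history $X=(x_0,x_{-1},\dots,x_{-q})\in(\RR^d)^{q+1}$. For any number of blocks it produces the separable cores
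\[
K^k(u)=\sum_{i=1}^N\K_{X_i^k}(u_i),\qquad X_i^k=(u_i^k,u_i^{k-1},\dots,u_i^{k-q}),
\]
so that \eqref{primal} splits into $N$ subproblems. The initial data are $u^0,\dots,u^{-q}\in U$ and $p^0$.

\begin{assumption}\label{A2}
Each $\K_X$ is twice differentiable, the map $(y,X)\mapsto\nabla^2\K_X(y)$ is locally Lipschitz, and $\beta I\preceq\nabla^2\K_X(y)\preceq BI$ with constants $0<\beta\le B$.
\end{assumption}

All rules below satisfy Assumption~\ref{A2}.

\begin{definition}
(i) A rule is \emph{fixed} if $\nabla^2\K_X(y)$ does not depend on $X$.

(ii) The \emph{resting metric} of a rule is $M(x)=\nabla^2\K_{(x,\dots,x)}(x)$.

(iii) A rule is \emph{safe} if every bounded orbit of VAPP-AL converges to a saddle point, for every $N$, every problem satisfying Assumption~\ref{A1} and all parameters satisfying \eqref{par}.
\end{definition}

The cores of a fixed rule differ by affine functions, so VAPP-AL is then the Cohen--Zhu method. Replacing $(\K,\beta,B)$ by $(\K,\beta,B)/\epsilon$, \emph{we take $\epsilon=1$ in all proofs}. A rule enters the algorithm only through
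\begin{equation}\label{Phi}
\Phi(y,X)=\nabla\K_X(y)-\nabla\K_X(x_0)=\bar M(y,X)(y-x_0),
\end{equation}
where $\bar M(y,X)=\int_0^1\nabla^2\K_X(x_0+t(y-x_0))\,dt$. The matrix $\bar M$ is symmetric, locally Lipschitz and lies between $\beta I$ and $BI$. It equals $M(x)$ when all its arguments equal $x$. For a sequence $x=(x_k)$ in $\RR^d$, let $\Phi_k[x]$ and $\bar M_k[x]$ be the values at $y=x_{k+1}$, $X=(x_k,\dots,x_{k-q})$. With $\Phi^k=(\Phi_k[u_i])_{i\le N}$, step \eqref{primal} is equivalent to
\begin{equation}\label{opt}
-\Phi^k-\nabla G(u^k)-A^\top\big(p^k+\gamma(Au^k-b)\big)\in\partial\tilde J(u^{k+1}).
\end{equation}

\subsection{Examples of core rules}
Table~\ref{tab} lists some rules and what we prove about them. The quadratic Jacobian cores of~\cite[Section~5]{ZZJ} change with $k$ only by affine terms, so our negative results do not concern them.

\begin{table}[ht]
\centering
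\begin{tabular}{|l|l|l|}
\hline
Rule & $\K_X(y)$ & Safe?\\ \hline
Fixed & $h(y)$ & always\\
Translated & $\phi(y-x_0)$ & always\\
Sum of these & $h(y)+\phi(y-x_0)$ & iff $h$ or $\phi$ is quadratic\\
Variable metric & $\frac12\langle M(x_0)y,y\rangle$ & iff $M$ is constant\\
Hessian metric & $\frac12\langle\nabla^2h(x_0)y,y\rangle$ & iff $h$ is quadratic\\
Metric with memory & $\frac12\langle H(X)y,y\rangle$ & only if $H(x,\dots,x)$ is constant\\ \hline
\end{tabular}
\caption{Core rules. See Corollary~\ref{cor}, Proposition~\ref{prop} and Theorem~\ref{trans}.\label{tab}}
\end{table}

\section{Rigidity Analysis for VAPP-AL}
This section contains the main theorem.

\begin{theorem}\label{main}
A rule whose resting metric is not constant is safe if and only if it is fixed.

More precisely, suppose that such a rule is not fixed. Let $\epsilon,\gamma,\rho>0$ and $0<L<\beta/(2\epsilon)$ be arbitrary. Then there are $N$, a polytope $Z\subset\RR^{Nd}$, a number $\mu\in(0,L)$ and a matrix $A$ of full row rank with $\gamma\|A\|^2\le L$ such that, on the problem
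\begin{equation}\label{bad}
\min\ G(u)=\frac{L-\mu}2\dist(u,Z)^2+\frac\mu2\|u\|^2\qquad\mbox{s.t.}\quad Au=0,
\end{equation}
VAPP-AL has a periodic orbit $(\hat u^k,\hat p^k)$ with the following properties.
\begin{itemize}
\item[(i)] No $\hat u^k$ solves \eqref{bad}, and $\nabla^2G=LI$ near each $\hat u^k$.
\item[(ii)] All orbits from an open set of initial data approach this orbit at a geometric rate.
\item[(iii)] Along these orbits, $\frac1t\sum_{k<t}u^k$ converges to a feasible point that is not optimal.
\end{itemize}
\end{theorem}

In \eqref{bad} we have $B_G=L$. So the step size condition in \eqref{par} holds, with as large a margin as we wish. Fixed rules are safe by Proposition~\ref{prop} below, and the rest of the proof is the construction of the cycle.

The idea is as follows. If a rule is not fixed, then $\Phi$ has a nonzero sum around some closed loop. Running through this loop quickly exerts a net force, which can drive a slow oscillation. The gain is proportional to the amplitude of that oscillation, while the cost does not depend on it. If $M$ is not constant, other blocks can convert the slow oscillation back into fast ones, with a loss that is bounded however slow it is. A large amplitude therefore sustains the motion. We begin by extracting these two features from the hypotheses.

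\begin{lemma}\label{feat}
(i) If the rule is not fixed, there is a sequence $y$ in $\RR^d$, of some period $\ell$, with $\sigma:=\frac1\ell\sum_{k=0}^{\ell-1}\Phi_k[y]\ne0$.

(ii) If $M$ is not constant, there are $x^\circ\in\RR^d$ and a unit vector $e$ such that $\eta(t)=\langle M(x^\circ+te)e,e\rangle$ is differentiable at $0$ with $\eta'(0)\ne0$.
\end{lemma}
\begin{proof}
(i) Suppose that $\sum_k\Phi_k=0$ for every finitely supported sequence. Given $X$ and $z\in\RR^d$, apply this to
\[
\dots,0,\ x_{-q},\dots,x_0,\ z,\dots,z,\ 0,\dots\qquad(z\mbox{ repeated }q+1\mbox{ times}).
\]
Steps of length zero contribute nothing, and the steps up to $x_0$ do not involve $z$. Hence $\nabla\K_X(z)+\Phi(0,(z,\dots,z))$ does not depend on $z$. So $\nabla\K_X-\nabla\K_{X'}$ is constant for all $X,X'$, and the rule is fixed. Therefore some finitely supported sequence has a nonzero sum. Repeat it periodically, with at least $q+1$ zeros between consecutive copies.

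(ii) Suppose that $t\mapsto\langle M(x+te)e,e\rangle$ is constant for all $x,e\in\RR^d$. Given $x,x',e$ and $t>0$, put $e_t=e+(x-x')/t$ and $z=x+te=x'+te_t$. Since $\|M(z)\|\le B$,
\[
\langle M(x)e,e\rangle-\langle M(x')e_t,e_t\rangle=\langle M(z)e,e\rangle-\langle M(z)e_t,e_t\rangle\to0\qquad(t\to\infty).
\]
So $M(x)=M(x')$, a contradiction. Hence one of these functions is not constant. It is locally Lipschitz, so it has a nonzero derivative at some point.
\end{proof}

From now on the rule and $\gamma,\rho,L$ are given, with $2L<\beta$. The period $P$ will be a large integer. \emph{The constants $C_1,C_2,C_3$ below do not depend on $P$.} We write $\avg$ for the average over $k$ modulo $P$.

We first describe the behaviour of a single block. A \emph{motion} is a pair $(x,s)$, where $x$ is a $P$-periodic sequence in $\RR^d$, $0\le s\le L/(\gamma+\rho)$, and $s\avg x_k=0$. A block with $s>0$ will carry the constraint $\sqrt s\,u_i=0$. Let $w$ be the periodic solution of $w_{k+1}=w_k+\rho sx_{k+1}$ with mean zero. The \emph{force} and the \emph{profile} of the motion are
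\begin{align}
f_k&=\Phi_k[x]+w_k+\gamma sx_k,\nonumber\\
E(j)&=\avg\Big[\langle f_k,x_k-x_{k+j}\rangle+\frac1{2L}\|f_k-f_{k+j}\|^2\Big],\qquad j=1,\dots,P-1.\label{profile}
\end{align}
We will see that motions whose profiles have a negative sum can be assembled into an orbit on a convex problem. To obtain an attracting orbit, consider the recursion
\begin{equation}\label{forced}
\Phi_k[x']+w'_k+\gamma sx'_k+L(x'_k-x_k)=f_k,\qquad w'_{k+1}=w'_k+\rho sx'_{k+1},
\end{equation}
with $w'\equiv0$ if $s=0$. It is solved by $(x,w)$. Put $\delta=x'-x$, $\zeta=w'-w$ and
\[
\Delta_k=\max\{\|\zeta_k\|,\|\delta_k\|,\dots,\|\delta_{k-q}\|\}.
\]
The motion is \emph{stable} if there are $C$ and $\vartheta<1$ such that $\Delta_k\le C\vartheta^{k-k_0}\Delta_{k_0}$ for all $k\ge k_0$, whenever $\Delta_{k_0}$ is small enough.

\begin{lemma}\label{stab}
(i) For each $r>0$ there are $\nu(r),\tau(r),P(r)>0$ with the following property. A motion $(x,0)$ with $P\ge P(r)$ and $\max\|x_k\|\le r$ is stable if $\|x_{k+1}-x_k\|\le\nu(r)$ outside a set of at most $\tau(r)P$ cyclically consecutive indices.

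(ii) For each $s\in(0,L/(\gamma+\rho)]$, every motion $(x,s)$ with $\max\|x_k\|$ small enough is stable.
\end{lemma}
\begin{proof}
Let $\max\|x_k\|\le r$ and $\Delta_k\le1$. The map $\Phi$ is $\beta$-strongly monotone in $y$ and Lipschitz on bounded sets. Hence \eqref{forced} gives $\Delta_{k+1}\le Q\Delta_k$, and then $\|\bar M_k[x']-\bar M_k[x]\|\le Q'\Delta_k$, where $Q,Q'\ge1$ depend only on $r$. By \eqref{Phi},
\begin{equation}\label{err}
\bar M_k[x'](\delta_{k+1}-\delta_k)+\zeta_k+(L+\gamma s)\delta_k=(\bar M_k[x]-\bar M_k[x'])(x_{k+1}-x_k).
\end{equation}

(i) We have $\|I-L\bar M_k[x']^{-1}\|\le1-L/B$. Put $\nu=\beta L/(2BQ')$ and $\vartheta=1-L/(2B)$. At a step of length at most $\nu$, \eqref{err} gives $\|\delta_{k+1}\|\le\vartheta\Delta_k$. Such a step does not increase $\Delta$, and $q+1$ consecutive such steps multiply it by at most $\vartheta$. Over a period that begins with the exceptional indices, a small $\Delta$ is multiplied by at most $Q^{\tau P}\vartheta^{(1-\tau)P/(q+1)-1}$. This is less than $1$ for small $\tau$ and large $P$.

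(ii) For $r\le1$, \eqref{err} becomes
\[
M(0)(\delta_{k+1}-\delta_k)+\zeta_k+(L+\gamma s)\delta_k=O\big((r+\Delta_k)\Delta_k\big),\qquad \zeta_{k+1}=\zeta_k+\rho s\delta_{k+1}.
\]
Along an eigenvector of $M(0)$ with eigenvalue $\lambda$, the linear part has characteristic polynomial $z^2-(2-a-a')z+1-a$, where $a=(L+\gamma s)/\lambda$ and $a'=\rho s/\lambda$ lie in $(0,1)$. This polynomial is positive at $\pm1$ and its constant term lies in $(0,1)$. So its roots lie in the open unit disc. The delayed coordinates add only zero eigenvalues. The linear part is thus a strict contraction in some norm, which absorbs the remainder when $r$ and $\Delta_k$ are small.
\end{proof}

Let $\C\subset\RR^{P-1}$ be the closed convex cone generated by the profiles of stable motions and the nonnegative functions of $j$. Our aim is to show that $-1\in\C$. A \emph{frequency} is a positive multiple of $2\pi/P$, and we write
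\[
c_\omega(j)=1-\cos\omega j,\qquad S_\omega(j)=\sin\omega j .
\]
The next lemma lets us cancel sine terms of low frequency at a small cost. It is the only place where constraints are needed.

\begin{lemma}\label{osc}
There are $C_1,\omega_*>0$ such that, for all large $P$ and every frequency $\omega\le\omega_*$, both functions $\pm S_\omega+C_1\omega c_\omega$ belong to $\C$.
\end{lemma}
\begin{proof}
Let $M(0)e=\lambda e$ with $\|e\|=1$, and take $x_k=\alpha e\cos\omega k$ with $\omega\le1$. As $\alpha\to0$, we have $f_k=\alpha e\,\mathrm{Re}(\Xi\,\mathrm e^{\mathrm i\omega k})+O(\alpha^2)$, where
\[
\Xi=\lambda(\mathrm e^{\mathrm i\omega}-1)+s\Big(\gamma+\frac\rho2-\frac{\mathrm i\rho}2\cot\frac\omega2\Big).
\]
Substitution in \eqref{profile} gives
\[
2E/\alpha^2\ \to\ \big(\mathrm{Re}\,\Xi+|\Xi|^2/L\big)c_\omega-(\mathrm{Im}\,\Xi)S_\omega .
\]
Choose $s=0$ or $s=8\lambda\rho^{-1}\sin^2(\omega/2)$. The second value is admissible if $\omega_*$ is small. These choices give $\mathrm{Im}\,\Xi=\lambda\sin\omega$ and $\mathrm{Im}\,\Xi=-\lambda\sin\omega$, and in both cases $\mathrm{Re}\,\Xi+|\Xi|^2/L=O(\omega^2)$. By Lemma~\ref{stab} the motions are stable for small $\alpha$, so the limits lie in $\C$. Divide by $\lambda\sin\omega$ and add a nonnegative multiple of $c_\omega$.
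\end{proof}

A nonconstant metric converts two frequencies into their sum almost without loss. The identities \eqref{MR} in the next proof are the Manley--Rowe relations of circuit theory~\cite{MR}.

\begin{lemma}\label{mix}
Suppose that $M$ is not constant. There is $C_2$ such that, for all large $P$ and all frequencies $\omega_1,\omega_2$, with $\omega_3=\omega_1+\omega_2$,
\begin{equation}\label{mixeq}
\Big(\frac{\omega_1}{\omega_3}+C_2\omega_3\Big)c_{\omega_1}+\Big(\frac{\omega_2}{\omega_3}+C_2\omega_3\Big)c_{\omega_2}-c_{\omega_3}\in\C .
\end{equation}
\end{lemma}
\begin{proof}
We have $c_{\omega_3}\le2c_{\omega_1}+2c_{\omega_2}$, so the function in \eqref{mixeq} is nonnegative when $C_2\omega_3\ge2$. It therefore suffices to treat $\omega_3$ below a small constant independent of $P$.

Take $x^\circ,e,\eta$ from Lemma~\ref{feat}(ii) and put $\psi(t)=\int_0^t\eta$. For $\theta=(\theta_1,\theta_2)\in(\RR/2\pi\ZZ)^2$ put
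\[
\theta_3=\theta_1+\theta_2,\qquad \xi(\theta)=\alpha\sum_{l=1}^3\sin\theta_l,\qquad T_l=\alpha\,\E[\psi(\xi)\cos\theta_l],
\]
where $\E$ is the mean over the torus. The functions $\psi(\xi)\partial_1\xi$ and $\psi(\xi)\partial_2\xi$ are derivatives of a periodic function, so they have mean zero. This says that
\begin{equation}\label{MR}
T_1=T_2=-T_3 .
\end{equation}
Moreover $\psi(t)=\eta(0)t+\eta'(0)t^2/2+o(t^2)$, $\E[\xi\cos\theta_3]=0$ and $\E[\xi^2\cos\theta_3]=-\alpha^2/2$. Hence $T_3=-\alpha^3\eta'(0)/4+o(\alpha^3)$. Fix $\alpha$, of the appropriate sign, with $T_3>0$.

Put $\Omega=(\omega_1,\omega_2)$. For each $\theta$ consider the motion $x_k=x^\circ+\xi(\theta+k\Omega)e$ with $s=0$. Its steps are $O(\omega_3)$, so it is stable by Lemma~\ref{stab}(i). Its force is $f_k=F(\theta+k\Omega)$, where by \eqref{Phi} the function $F(\theta)$ is the product of $\xi(\theta+\Omega)-\xi(\theta)$ and a vector that is bounded and Lipschitz in $\theta$, uniformly in $\Omega$. So $F$ and its Lipschitz constant are $O(\omega_3)$, and
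\begin{equation}\label{Fe}
\langle F,e\rangle=\eta(\xi)\,\Omega\cdot\nabla\xi+O(\omega_3^2)=\Omega\cdot\nabla(\psi\circ\xi)+O(\omega_3^2).
\end{equation}
The mean of the profiles over $\theta$ lies in $\C$. Since $\sin\theta_l-\sin(\theta_l+j\omega_l)=c_{\omega_l}(j)\sin\theta_l-S_{\omega_l}(j)\cos\theta_l$, this mean equals
\[
\sum_{l=1}^3\big(a_lc_{\omega_l}(j)-a'_lS_{\omega_l}(j)\big)+\frac1{2L}\E\|F(\theta+j\Omega)-F(\theta)\|^2,
\]
with $a_l=\alpha\E[\langle F,e\rangle\sin\theta_l]$ and $a_l'=\alpha\E[\langle F,e\rangle\cos\theta_l]=O(\omega_3)$. By \eqref{Fe} and integration by parts, $a_l=-\omega_lT_l+O(\omega_3^2)$. The squared distance from $j\Omega$ to $(2\pi\ZZ)^2$ is at most $\frac{\pi^2}2(c_{\omega_1}+c_{\omega_2})(j)$, so the last term is $O(\omega_3^2)(c_{\omega_1}+c_{\omega_2})(j)$, uniformly in $j$. Lemma~\ref{osc} cancels each sine term at the cost of adding $O(\omega_3^2)c_{\omega_l}$. Using \eqref{MR} and the bound on $c_{\omega_3}$, we obtain
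\[
T_3(\omega_1c_{\omega_1}+\omega_2c_{\omega_2}-\omega_3c_{\omega_3})+C\omega_3^2(c_{\omega_1}+c_{\omega_2})\in\C
\]
with $C$ independent of $P$ and $\Omega$. Divide by $T_3\omega_3$.
\end{proof}

The last lemma supplies an arbitrarily large gain at the lowest frequency for a bounded cost.

\begin{lemma}\label{pump}
Suppose that the rule is not fixed. There is $C_3>0$ such that, for every $R\ge1$ and all $P$ large enough in terms of $R$,
\[
C_3-R\,c_{2\pi/P}\in\C .
\]
For such $P$ there is also a stable motion with $s=0$ and $\avg f_k\ne0$.
\end{lemma}
\begin{proof}
Take $y,\sigma$ from Lemma~\ref{feat}(i), and put $e=\sigma/\|\sigma\|$, $Y=\max\|y_k\|$ and $\omega=2\pi/P$. Let $\tau>0$ be small in terms of $R$, and let $W=\lfloor\tau P\rfloor$. Let $\tilde y$ be the $P$-periodic sequence equal to $y_k$ for $0\le k<W$ and to $0$ for $W\le k<P$. Consider the motion
\[
x_k=R(1-\cos\omega k)\,e+\tilde y_k,\qquad s=0 .
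\]
Below, $o(1)$ refers to $P\to\infty$ with $R,\tau$ fixed, and is uniform in $j$. The steps with $-1\le k<W$ have length at most $2Y+R\omega$, and the others have length at most $R\omega$. By Lemma~\ref{stab}(i) with $r=2R+Y$, the motion is stable for small $\tau$ and large $P$. Also
\[
\avg\|f_k\|\le2BY\tau+o(1),\qquad\avg\|f_k\|^2\le4B^2Y^2\tau+o(1).
\]
Put $a=\avg[\langle f_k,e\rangle\cos\omega k]$, $a'=\avg[\langle f_k,e\rangle\sin\omega k]$ and $C=4BY^2+8B^2Y^2/L$. Then
\begin{align*}
E&\le-Ra\,c_\omega-Ra'S_\omega+2Y\avg\|f_k\|+\frac2L\avg\|f_k\|^2\\
&\le-Ra\,c_\omega-Ra'S_\omega+C\tau+o(1).
\end{align*}
For $q\le k\le W-2$, the points $x_{k+1},\dots,x_{k-q}$ lie within $2\pi^2R\tau^2\le1$ of $y_{k+1},\dots,y_{k-q}$. So $f_k=\Phi_k[y]+O(R\tau^2)$ and $\cos\omega k=1+O(\tau^2)$ for these $k$. The remaining indices contribute $o(1)$ to $a$. Hence
\[
a=\tau\big(\|\sigma\|+O(R\tau^2)\big)+o(1)\ge\tau\|\sigma\|/2
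\]
for small $\tau$ and large $P$. The same estimate holds for $\avg\langle f_k,e\rangle$, which proves the last assertion. Lemma~\ref{osc} cancels the sine term at the cost $R|a'|C_1\omega c_\omega=o(1)$. Therefore $(C+1)\tau-\frac12R\tau\|\sigma\|c_\omega\in\C$, and we may take $C_3=2(C+1)/\|\sigma\|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
\emph{Step 1: $-1\in\C$.} Let $P$ be a large power of two and $\omega=2\pi/P$. Put $\Gamma_0=1$ and $\Gamma_i=(1+2C_22^i\omega)\Gamma_{i-1}$. We claim that
\[
\Gamma_ic_\omega-c_{l\omega}\in\C\qquad(1\le l\le2^i).
\]
This is clear for $i=0$. If $2^{i-1}<l\le2^i$, write $l=l_1+l_2$ with $1\le l_1,l_2\le2^{i-1}$, and add to \eqref{mixeq} the multiples of the claims for $l_1$ and $l_2$ that cancel $c_{l_1\omega}$ and $c_{l_2\omega}$. This proves the claim by induction.

For $2^i\le P$ we have $\Gamma_i\le\Gamma:=\exp(8\pi C_2)$, which does not depend on $P$. Since $\frac1P\sum_{l=1}^Pc_{l\omega}(j)=1$ for $1\le j<P$, we get $\Gamma c_\omega-1\in\C$. Now put $R=\Gamma(C_3+1)$ and fix $P$ large enough for Lemma~\ref{pump}. Then
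\[
-1=(C_3-Rc_\omega)+(C_3+1)(\Gamma c_\omega-1)\in\C .
\]

\emph{Step 2: the problem.} By Step 1, some finite positive combination of profiles of stable motions is negative at every $j$. This remains true if we add, with small weights, a stable motion with $s>0$ and the motion with nonzero mean force from Lemma~\ref{pump}. Make the weights rational and clear denominators. We obtain a finite list of stable motions $(x^{(i)},s_i)$, with repetitions, such that $\sum_iE_i(j)<0$ for $1\le j<P$.

Introduce one block for each pair $(i,l)$ with $l\in\ZZ/P\ZZ$, and put
\[
\hat u^k_{i,l}=x^{(i)}_{k+l},\qquad g^k_{i,l}=-f^{(i)}_{k+l}.
\]
For each block with $s_i>0$, impose the constraint $\sqrt{s_i}\,u_{i,l}=0$ and put $\hat p^k_{i,l}=w^{(i)}_{k+l}/\sqrt{s_i}$. The resulting matrix $A$ has full row rank and $\gamma\|A\|^2\le L$. Since $\|g^k\|$ does not depend on $k$,
\begin{equation}\label{sep}
\big\langle g^k,(\hat u^{k+j}-g^{k+j}/L)-(\hat u^k-g^k/L)\big\rangle=P\sum_iE_i(j)<0\qquad(1\le j<P).
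\end{equation}
Put $z^k=\hat u^k-(g^k-\mu\hat u^k)/(L-\mu)$, let $Z$ be the convex hull of these points, and define $G$ by \eqref{bad}. By \eqref{sep} and continuity we can fix $\mu>0$ so small that $\langle u-z^k,z^{k+j}-z^k\rangle<0$ for all $k$, all $1\le j<P$ and all $u$ near $\hat u^k$. The projection of such a $u$ onto $Z$ is $z^k$. Hence
\begin{equation}\label{grad}
\nabla G(u)=(L-\mu)(u-z^k)+\mu u=g^k+L(u-\hat u^k)\qquad\mbox{near }\hat u^k .
\end{equation}

\emph{Step 3: the orbit.} As long as $u^k$ is near $\hat u^k$, \eqref{grad} shows that \eqref{opt} and \eqref{dual} split into one copy of \eqref{forced} for each block, with $w'=\sqrt{s_i}\,p_{i,l}$. So $(\hat u^k,\hat p^k)$ is an orbit, and the stability of the motions gives (ii).

The averages of the attracted orbits converge to $\bar u=\avg\hat u^k$, and $A\bar u=0$. Let $\Pi$ be the permutation of blocks given by $(\Pi u)_{i,l}=u_{i,l+1}$. Then $\Pi\hat u^k=\hat u^{k+1}$ and $\Pi z^k=z^{k+1}$, so the projection of $\bar u$ onto $Z$ is fixed by $\Pi$. Averaging over the powers of $\Pi$ shows that the only such point of $Z$ is $\avg z^k$. Hence $\nabla G(\bar u)=\avg g^k$. This vector is nonzero on the blocks that come from Lemma~\ref{pump}, and these blocks are unconstrained. So $\bar u$ is not optimal, which proves (iii).

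Finally, the solution of \eqref{bad} is unique, so it is fixed by $\Pi$. If it were some $\hat u^k$, it would equal $\bar u$. Together with \eqref{grad}, this proves (i).
\end{proof}

\begin{corollary}\label{cor}
(i) The rule $\K_X(y)=\frac12\langle H(X)y,y\rangle$ is safe only if $H(x,\dots,x)$ does not depend on $x$. For $q=0$ it is safe if and only if $H$ is constant.

(ii) The rule $\K_X(y)=h(y)+\phi(y-x_0)$, with $h,\phi\in C^2$, is safe if and only if $h$ or $\phi$ is quadratic.
\end{corollary}
\begin{proof}
In (i) the resting metric is $H(x,\dots,x)$, and the rule is fixed exactly when $H$ is constant. In (ii) the resting metric is $\nabla^2h(x)+\nabla^2\phi(0)$, and the rule is fixed exactly when $\phi$ is quadratic. If $h$ is quadratic, the rule is a translated core up to affine terms. Now apply Theorem~\ref{main}, Proposition~\ref{prop} and Theorem~\ref{trans}.
\end{proof}

In Theorem~\ref{main} the rule is chosen before the problem. The Newton type cores of~\cite{ZZJ} use the Hessian of the objective itself, but this does not prevent cycles.

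\begin{corollary}
Let $\alpha,\epsilon,\gamma,\rho>0$ and $K^k(u)=\frac12\langle(\alpha I+\nabla^2G(u^k))u,u\rangle$. There is a problem (P) with $\tilde J=0$, a strongly convex $G\in C^\infty$ and $\epsilon(B_G+\gamma\|A\|^2)<\alpha$ on which VAPP-AL has a nonconstant periodic orbit. The same holds if $\nabla^2G$ is replaced by its diagonal.
\end{corollary}
\begin{proof}
Fix a smooth function $\varrho$ on $\RR$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. There is $c\ge1$ such that $v\mapsto\frac12\varrho(\|v\|^2/r^2)\langle Sv,v\rangle$ has Hessian norm at most $c\|S\|$, in every dimension and for all $r>0$ and symmetric $S$. Apply Theorem~\ref{main} with $d=1$, $L<\alpha/(3\epsilon)$ and the variable metric $M(x)=\alpha+L+\frac L{2c}\sin x$.

Convolve $G$ with a radial mollifier of small support. By \eqref{grad}, this does not change $\nabla G$ near the cycle. At each of the distinct points $\hat u^k$ add the function above, with $v=u-\hat u^k$, $S=\frac L{2c}\mathrm{diag}(\sin\hat u_i^k)$ and $r$ small. The new objective is strongly convex with $B_G\le3L/2$. At $\hat u^k$ its gradient is still $g^k$, and $\alpha I+\nabla^2G(\hat u^k)=\mathrm{diag}(M(\hat u^k_i))$. So the cycle persists.
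\end{proof}

\section{Convergence Analysis with Fixed and Nearly Fixed Cores}
In this section and the next, Assumption~\ref{A1} and \eqref{par} hold. Put
\[
v^k=u^{k+1}-u^k,\qquad r^k=Au^k-b,\qquad\chi=\beta-\epsilon(B_G+\gamma\|A\|^2)>0 .
\]
Part (i) of the next proposition is the classical case of Cohen and Zhu~\cite{CZ}, included for completeness. Part (ii) shows that Hessian metrics can fail only when blocks are free to travel far.

\begin{proposition}\label{prop}
Every orbit of VAPP-AL converges to a saddle point in each of these cases:
\begin{itemize}
\item[(i)] the rule is fixed;
\item[(ii)] $\K_X(y)=\frac12\langle\nabla^2h(x_0)y,y\rangle$, where $\nabla^2h$ is $B_h$-Lipschitz and $B_h\max_i\mathrm{diam}\,U_i<\chi$.
\end{itemize}
\end{proposition}

The proof rests on the one-step estimate of~\cite[Lemma~2]{ZZJ}, with an error term added.

\begin{lemma}\label{lyap}
Let $h:\RR^d\to\RR$ be differentiable and $\beta$-strongly convex. Suppose that along an orbit
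\[
\|\Phi^k_i-\nabla h(u_i^{k+1})+\nabla h(u_i^k)\|\le\kappa\|v_i^k\|^2\qquad\mbox{for all }i,k.
\]
For a saddle point $(u^*,p^*)$ put $\Lambda^k=\sum_iD_h(u_i^*,u_i^k)-\frac\gamma2\|r^k\|^2+\frac1{2\rho}\|p^k-p^*\|^2$. Then, with $\epsilon=1$,
\begin{align}
\Lambda^k&\ge\frac\chi2\|u^k-u^*\|^2+\frac1{2\rho}\|p^k-p^*\|^2,\label{low}\\
\Lambda^{k+1}-\Lambda^k&\le-\Big(\frac\chi2-\kappa\max_i\|u_i^{k+1}-u_i^*\|\Big)\|v^k\|^2-\Big(\gamma-\frac\rho2\Big)\|r^{k+1}\|^2.\label{dec}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{low} follows from $r^k=A(u^k-u^*)$. By convexity and smoothness,
\[
\langle\nabla G(u^k),u^*-u^{k+1}\rangle\le G(u^*)-G(u^{k+1})+\tfrac{B_G}2\|v^k\|^2 .
\]
With \eqref{opt} and the saddle point inequality, this gives
\[
\langle\Phi^k,u^{k+1}-u^*\rangle+\langle p^k-p^*,r^{k+1}\rangle+\gamma\langle r^k,r^{k+1}\rangle\le\tfrac{B_G}2\|v^k\|^2 .
\]
By the three point identity~\cite{CT}, the first term is at least
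\[
\sum_i\big[D_h(u_i^*,u_i^{k+1})-D_h(u_i^*,u_i^k)\big]+\Big(\frac\beta2-\kappa\max_i\|u_i^{k+1}-u_i^*\|\Big)\|v^k\|^2 .
\]
The second term equals $\frac1{2\rho}(\|p^{k+1}-p^*\|^2-\|p^k-p^*\|^2)-\frac\rho2\|r^{k+1}\|^2$. The third equals $\frac\gamma2(\|r^k\|^2+\|r^{k+1}\|^2-\|Av^k\|^2)$. Adding these gives \eqref{dec}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
Lemma~\ref{lyap} applies with $\kappa=0$ in case (i) and $\kappa=B_h/2$ in case (ii). So $\Lambda^k$ is nonincreasing, the orbit is bounded, and $v^k,r^k\to0$. Since $\|\Phi^k\|\le B\|v^k\|$ and $\partial\tilde J$ has a closed graph, \eqref{opt} shows that every cluster point is a saddle point. Take $(u^*,p^*)$ to be a cluster point. Then $\Lambda^k\to0$, and \eqref{low} gives convergence.
\end{proof}

\section{Convergence Rate Analysis with Translated Cores}
The rule $\K_X(y)=\phi(y-x_0)$ has the constant resting metric $\nabla^2\phi(0)$, and it is not fixed unless $\phi$ is quadratic. We show that it is safe, so the hypothesis of Theorem~\ref{main} is needed. The monotone quantity in the proof adapts the dual Fej\'er argument of~\cite{LP} to the linearized terms of VAPP-AL. The rate extends~\cite[Theorem~5]{ZZJ} beyond quadratic cores.

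\begin{theorem}\label{trans}
For the rule $\K_X(y)=\phi(y-x_0)$, every bounded orbit converges to a saddle point, and
\[
\|u^{t+1}-u^t\|^2+\|p^{t+1}-p^t\|^2=o(1/t).
\]
All orbits are bounded if $(G+\tilde J)(u)/\|u\|\to\infty$ as $\|u\|\to\infty$ and $b$ is an interior point of $A(\mathrm{dom}\,\tilde J)$.
\end{theorem}
\begin{proof}
We may assume $\phi(0)=0$ and $\nabla\phi(0)=0$. Put $\Psi(v)=\sum_i\phi(v_i)$, so that $\Phi^k=\nabla\Psi(v^k)$, and let
\[
V^k=D_\Psi(0,v^k)-\frac\gamma2\|Av^k\|^2+\frac\rho2\|r^{k+1}\|^2 .
\]
This quantity lies between two positive multiples of $\|v^k\|^2+\|r^{k+1}\|^2$. For $k\ge1$, \eqref{opt} and the monotonicity of $\partial\tilde J$ give
\[
\langle\nabla\Psi(v^k)-\nabla\Psi(v^{k-1}),v^k\rangle+\langle\nabla G(u^k)-\nabla G(u^{k-1}),v^k\rangle+\langle\rho r^k+\gamma Av^{k-1},Av^k\rangle\le0 .
\]
The first term equals $D_\Psi(0,v^k)-D_\Psi(0,v^{k-1})+D_\Psi(v^k,v^{k-1})$. The second is at least $-\frac{B_G}4\|v^k-v^{k-1}\|^2$, by cocoercivity of $\nabla G$. The third equals
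\[
\tfrac\rho2\big(\|r^{k+1}\|^2-\|r^k\|^2-\|Av^k\|^2\big)+\tfrac\gamma2\big(\|Av^k\|^2+\|Av^{k-1}\|^2-\|A(v^k-v^{k-1})\|^2\big).
\]
Since $Av^k=r^{k+1}-r^k$, we obtain
\begin{equation}\label{V}
V^k-V^{k-1}\le-\frac\chi2\|v^k-v^{k-1}\|^2-\Big(\gamma-\frac\rho2\Big)\|r^{k+1}-r^k\|^2 .
\end{equation}
So $v^k$ and $r^k$ are bounded, and their increments tend to zero.

Suppose that the orbit is bounded. Then the partial sums of $v^k$ and of $r^k$ are bounded, by some $C$. For each $n$ we have $nv^k=\sum_{l=k}^{k+n-1}v^l+o(1)$, so $\limsup\|v^k\|\le2C/n$. Hence $v^k\to0$, and likewise $r^k\to0$. By \eqref{opt}, any cluster point $(u^*,p^*)$ is a saddle point. Fix one.

As $v^k$ is bounded, Lemma~\ref{lyap} applies with $h(y)=\frac12\langle\nabla^2\phi(0)y,y\rangle$ and some $\kappa$. Choose $k_0$ such that $\kappa\|v^k\|\le\chi/8$ for $k\ge k_0$ and $\kappa(2\Lambda^{k_0}/\chi)^{1/2}\le\chi/8$. By induction, \eqref{low} and \eqref{dec} give
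\[
\Lambda^{k+1}\le\Lambda^k-\frac\chi4\|v^k\|^2-\Big(\gamma-\frac\rho2\Big)\|r^{k+1}\|^2\qquad(k\ge k_0).
\]
So $\Lambda^k\to0$, the orbit converges, and $\sum_kV^k<\infty$. Since $V^k$ is nonincreasing by \eqref{V}, we get $V^t=o(1/t)$.

For the last assertion put $F=G+\tilde J$. By \eqref{opt} and the boundedness of $v^k$ and $r^k$, there is a bounded sequence $e^k$ with $e^k-A^\top p^k\in\partial F(u^k)$ for $k\ge1$. For $u\in\mathrm{dom}\,F$ this gives
\[
\langle p^k,r^k\rangle-\langle p^k,Au-b\rangle\le F(u)-F(u^k)+\langle e^k,u^k-u\rangle .
\]
Apply this to finitely many $u$ for which the convex hull of the points $Au-b$ contains a ball of radius $\delta>0$ about $0$. By the growth of $F$,
\[
\langle p^k,r^k\rangle+\delta\|p^k\|+\|u^k\|\le C'
\]
for a constant $C'$. Since $\|p^k\|^2-\|p^{k-1}\|^2\le2\rho\langle p^k,r^k\rangle$, we get $\|p^k\|\le\max\{\|p^{k-1}\|,C'/\delta\}$. So $p^k$ is bounded, and then so is $u^k$.
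\end{proof}

\section{Conclusion}
Within Assumption~\ref{A2}, a safe rule for VAPP-AL either uses one Bregman distance throughout or has the same metric at every resting point. Every other rule has an attracting cycle on a strongly convex problem, and no margin in the step size condition prevents this. For variable metrics without memory the classification is complete: only constant metrics are safe.

Two questions remain open. We have not classified the safe rules with constant resting metric, which include all translated cores. Our problems also have very many blocks, and we do not know how few are enough for a given rule.

\begin{thebibliography}{99}
\bibitem{ABB} Alvarez, F., Bolte, J., \& Brahic, O. (2004). Hessian Riemannian gradient flows in convex programming. {\sl SIAM Journal on Control and Optimization, 43}(2), 477--501.
\bibitem{BBC} Banert, S., Bo\c t, R. I., \& Csetnek, E. R. Fixing and extending some recent results on the ADMM algorithm. {\sl arXiv:1612.05057}.
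\bibitem{Bar} Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., \& Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. {\sl arXiv:2605.26373}.
\bibitem{BC} B\`ui, M. N., \& Combettes, P. L. (2020). Warped proximal iterations for monotone inclusions. {\sl Journal of Mathematical Analysis and Applications, 491}, 124315.
\bibitem{CT} Chen, G., \& Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. {\sl SIAM Journal on Optimization, 3}(3), 538--543.
\bibitem{CZ} Cohen, G., \& Zhu, D. L. (1984). Decomposition coordination methods in large scale optimization problems. The nondifferentiable case and the use of augmented Lagrangians. {\sl Advances in Large Scale Systems, 1}, 203--266.
\bibitem{CV} Combettes, P. L., \& V\~u, B. C. (2014). Variable metric forward--backward splitting with applications to monotone inclusions in duality. {\sl Optimization, 63}(9), 1289--1318.
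\bibitem{FDSU} Frangella, Z., Diamandis, T., Stellato, B., \& Udell, M. On the (linear) convergence of generalized Newton inexact ADMM. {\sl arXiv:2302.03863}.
\bibitem{GTD} Goujaud, B., Taylor, A., \& Dieuleveut, A. Provable non-accelerations of the heavy-ball method. {\sl arXiv:2307.11291}.
\bibitem{KS} Kharitenko, A., \& Scherer, C. W. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. {\sl arXiv:2210.14992}.
\bibitem{LP} Laude, E., \& Patrinos, P. Anisotropic proximal point algorithm. {\sl arXiv:2312.09834}.
\bibitem{MR} Manley, J. M., \& Rowe, H. E. (1956). Some general properties of nonlinear elements, Part I. General energy relations. {\sl Proceedings of the IRE, 44}(7), 904--913.
\bibitem{MO} Mukkamala, M. C., \& Ochs, P. Variable Bregman proximal gradient algorithms and applications. {\sl arXiv:2612.40860}.
\bibitem{SO} Suzuki, Y., \& Ono, S. Learning variable metrics for convergent proximal splitting algorithms. {\sl arXiv:2610.22204}.
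\bibitem{ZZJ} Zhao, L., Zhu, D., \& Jiang, B. Auxiliary problem principle of augmented Lagrangian with varying core functions for large-scale structured convex problems. {\sl arXiv:1512.04175}. Statement numbers refer to the version with this title.
\end{thebibliography}
\end{document}
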